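# A Short Proof of the Linear Bound on the Integrality Gap for Sum-Up Rounding with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding converts a relaxed control with values in the unit simplex of $\mathbb R^M$ into a binary one. In the variant for vanishing constraints, only modes with positive mean on the current grid interval may be selected. Manns, Kirches and Lenders proved that the integrated deviation between the two controls is at most $\lfloor M/2\rfloor\bar\Delta$, where $\bar\Delta$ is the largest interval length. We give a self-contained proof that consists of one extremal choice and one exchange. It applies to every grid and every tie-breaking rule, and it yields the sharp constant $(M-1)/2$, which is familiar from the carpool problem.

*2020 Mathematics Subject Classification.* Primary 90C59; Secondary 49M20, 49M25.

*Key words and phrases.* Sum-up rounding, vanishing constraints, mixed-integer optimal control, carpool problem.

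## 1. Introduction

A mixed-integer optimal control problem with $M$ modes can be approached in two stages. One first solves a relaxation whose control $\alpha$ takes values in the unit simplex. One then rounds $\alpha$ on a grid with largest interval length $\bar\Delta$, which gives a control $\omega$ whose values are unit vectors. Under standard regularity assumptions, the error in the state is governed by the integrality gap, so one seeks an estimate

$$
\sup_{t\in[0,1]}\left\|\int_0^t \bigl(\alpha(s)-\omega(s)\bigr)\,ds\right\|_\infty\le C\bar\Delta. \tag{P}
$$

Constraints that depend on the mode become vanishing constraints in the relaxation. To respect them, the rounding must not activate a mode on an interval on which $\alpha$ does not use it.

Sum-up rounding is due to Sager [9]. Without vanishing constraints, Sager, Bock and Diehl [10] proved (P) with $C$ linear in $M$, and Kirches, Lenders and Manns [5] obtained a logarithmic constant. The latter authors also introduced the variant (SUR-SOS-VC) for vanishing constraints. They proved (P) for it with $C=M+1$ and showed that $C$ cannot be less than $(M-1)/2$. Manns, Kirches and Lenders [7, Proposition 3.6 and Corollary 4.21] then reached $C=\lfloor M/2\rfloor$; see also [8]. Their proof starts from the bound $M+1$, rearranges the deviation into an approximate staircase by three nested algorithms, and analyzes the convergence of a matrix iteration. On numerical evidence, they suggest that the best constant is $(M-1)/2$ [7, Remark 3.7].

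The same rule has a separate history in scheduling. On an equidistant grid, and with $\alpha$ uniform on its support on each interval, (SUR-SOS-VC) is the greedy carpool algorithm of Fagin and Williams [4]. Ajtai et al. [1] proved the bound $(M-1)/2$ in that setting by maintaining a weighted directed graph that represents the deviation. Coppersmith et al. [3] allowed arbitrary weights and proved that the greedy rule is optimal among online algorithms. We therefore do not claim the constant as new.

The arguments closest to ours concern steps in which only two entries move. Bansal, Prabhu, Singla and Sundaram [2, Lemmas 3.3 and 3.4] compare the sum of the $k$ largest entries with a quadratic threshold. They combine an exchange inequality with an induction over successively earlier hitting times. Lei [6, Section 4] follows a set backwards in time, adding or removing an index so that its excess over such a threshold grows. Quadratic thresholds and hitting times already occur in [7, Theorem 4.8].

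### 1.1. Contributions

We prove (P) with $C=(M-1)/2\le\lfloor M/2\rfloor$ for every sum-up rounding algorithm that admits at least the modes with positive mean on the current interval. This contains both results of [7] cited above.

The contribution is the proof. The quadratic threshold and the exchange are shared with the works just described. We maximize the excess over the threshold over all grid points and all sets of modes at once, and show that the maximum is attained at time zero. This removes the hitting times and inductions of [2, 7], the backward walk of [6], the auxiliary graph of [1], and the preliminary bound and rearrangement algorithms of [7]. Positive and negative deviations are bounded by the same inequality. We were unable to consult the proofs in [3], so this comparison does not cover them.

### 1.2. Structure of the Article

Section 2 fixes the notation, and Section 3 defines the algorithms and states the result. Section 4 contains the entire proof and uses no outside result. Section 5 adds a short construction showing that the constant is sharp. Section 6 concludes.

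## 2. Notation

We write $e_1,\dots,e_M$ for the unit vectors of $\mathbb R^M$. The bracket $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise. A *relaxed control* is a measurable function $\alpha:[0,1]\to[0,1]^M$ with $\sum_{j=1}^M\alpha_j(t)=1$ almost everywhere.

For a grid $0=t_0<\dots<t_N=1$ and $1\le n\le N$, put

$$
h_n:=t_n-t_{n-1},\qquad \bar\Delta:=\max_n h_n,\qquad \alpha_n:=\frac1{h_n}\int_{t_{n-1}}^{t_n}\alpha(t)\,dt .
$$

The entries $\alpha_{n,j}$ of the mean $\alpha_n$ are nonnegative and sum to one.

A rounding selects an index $i_n$ for each interval and sets $\omega:=e_{i_n}$ on $(t_{n-1},t_n)$. The *control deviation* $\phi_n:=\int_0^{t_n}(\alpha-\omega)\,dt$ then satisfies

$$
\phi_0=0,\qquad \phi_n=\phi_{n-1}+h_n(\alpha_n-e_{i_n}). \tag{2.1}
$$

In particular, the entries of each $\phi_n$ sum to zero. For $S\subset\{1,\dots,M\}$, we abbreviate $\phi_n(S):=\sum_{j\in S}\phi_{n,j}$.

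## 3. Statement of the Result

The following notions are those of [7].

**Definition 3.1** (Sum-up rounding). A *SOS-Sum-Up Rounding Algorithm* selects, for $n=1,\dots,N$, an index

$$
i_n\in\operatorname*{arg\,max}_{j\in F_n}\ \bigl(\phi_{n-1,j}+h_n\alpha_{n,j}\bigr) \tag{3.1}
$$

from a nonempty set $F_n\subset\{1,\dots,M\}$ of admissible indices. Ties may be broken arbitrarily. The algorithm (SUR-SOS-VC) uses $F_n=\{j:\alpha_{n,j}>0\}$.

The deviation is printed with a minus sign in [7, Definition 3.1]. This is a misprint: the proofs there use (3.1), see [7, Lemmas 4.3 and 4.4].

**Definition 3.2** (Vanishing-Constraint convergence). A rounding algorithm is *Vanishing-Constraint convergent* with constant $C$ if, for every relaxed control and every grid, its output satisfies (P), and $\alpha_{n,j}=0$ implies $\omega_j=0$ on $(t_{n-1},t_n)$.

**Assumption 3.3** (Admissible indices). For every $n$, the set $F_n$ contains all $j$ with $\alpha_{n,j}>0$.

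This assumption holds for (SUR-SOS-VC) and for standard sum-up rounding, where $F_n=\{1,\dots,M\}$.

**Proposition 3.4** (Main result). *For every relaxed control and every grid, a SOS-Sum-Up Rounding Algorithm that satisfies Assumption 3.3 produces a control $\omega$ with*

$$
\sup_{t\in[0,1]}\left\|\int_0^t\bigl(\alpha(s)-\omega(s)\bigr)\,ds\right\|_\infty\le\frac{M-1}{2}\,\bar\Delta\le\left\lfloor\frac M2\right\rfloor\bar\Delta .
$$

*In particular, (SUR-SOS-VC) is Vanishing-Constraint convergent with $C=(M-1)/2$, and hence with $C=\lfloor M/2\rfloor$.*

## 4. (SUR-SOS-VC) Is Vanishing-Constraint Convergent

We compare the deviation with the centered staircase

$$
s_k:=\Bigl(\frac{M+1}{2}-k\Bigr)\bar\Delta,\qquad k=1,\dots,M.
$$

Its steps are $s_k-s_{k+1}=\bar\Delta$, and its partial sums are $s_1+\dots+s_k=\tfrac12k(M-k)\bar\Delta\ge0$.

**Theorem 4.1** (Sums of deviations). *For a SOS-Sum-Up Rounding Algorithm satisfying Assumption 3.3, all $0\le n\le N$ and all $S\subset\{1,\dots,M\}$,*

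$$
\phi_n(S)\le\tfrac12|S|\,(M-|S|)\,\bar\Delta .
$$

*Proof.* Among the finitely many pairs $(n,S)$ that maximize the excess

$$
g(n,S):=\phi_n(S)-(s_1+\dots+s_{|S|}),
$$

choose one with $n$ smallest and, subject to this, with $k:=|S|$ largest. Since $g(0,\cdot)\le0$, it suffices to show that $n=0$.

Suppose that $n\ge1$, and let $i:=i_n$. By the minimality of $n$ and (2.1),

$$
0<g(n,S)-g(n-1,S)=h_n\Bigl(\sum_{j\in S}\alpha_{n,j}-[i\in S]\Bigr).
$$

The sum is at most one. Hence $i\notin S$, and some $j\in S$ has $\alpha_{n,j}>0$. Removing $j$ from $S$ cannot raise the excess, and adding $i$ lowers it strictly by the maximality of $k$. These two facts say that

$$
\phi_{n,j}\ge s_k\qquad\text{and}\qquad\phi_{n,i}<s_{k+1}.
$$

Thus $\phi_{n,j}-\phi_{n,i}>\bar\Delta$. But $j\in F_n$ and $j\ne i$, so (2.1) and the rounding rule (3.1) give

$$
\phi_{n,j}=\phi_{n-1,j}+h_n\alpha_{n,j}\le\phi_{n-1,i}+h_n\alpha_{n,i}=\phi_{n,i}+h_n .
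$$

This contradicts $h_n\le\bar\Delta$. ∎

*Proof of Proposition 3.4.* Apply Theorem 4.1 to $\{j\}$ and to its complement. Since the entries of $\phi_n$ sum to zero, this gives $|\phi_{n,j}|\le\frac12(M-1)\bar\Delta$.

On each grid interval, $\omega_j$ is constantly $0$ or constantly $1$, while $0\le\alpha_j\le1$. So $t\mapsto\int_0^t(\alpha_j-\omega_j)\,ds$ is monotone there, and the bound extends from the grid points to all $t\in[0,1]$.

Finally, (SUR-SOS-VC) never selects an index $j$ with $\alpha_{n,j}=0$, by the definition of its sets $F_n$. ∎

**Remark 4.2.** The proof does not use $t_N=1$. Applied to each finite initial part of a grid on $[0,\infty)$ with interval lengths at most $\bar\Delta$, it also gives the estimate on the half axis [7, (4.1)]. The positive lower bound on the interval lengths and the recurrence hypothesis [7, Assumption 4.9] are not needed.

## 5. Construction of Nearly Extremal Controls

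This section is not needed for Proposition 3.4. The lower bound is known [5], and we include a proof for completeness. It combines the quadratic potential argument of [1] with a move from [7, Algorithm 5.1].

**Proposition 5.1** (Sharpness). *Let $M\ge2$, $0<\varepsilon<1$ and $N>M^3/(2\varepsilon)$. Consider (SUR-SOS-VC) on the equidistant grid with $N$ intervals, with ties broken in favor of the smallest index. There is a piecewise constant relaxed control for which*

$$
\max_n\|\phi_n\|_\infty>(1-\varepsilon)\,\frac{M-1}{2}\,\bar\Delta .
$$

*Proof.* We define the control interval by interval. As long as there are indices $j\ne l$ with $\phi_{n-1,j}-\phi_{n-1,l}=d\bar\Delta$ and $0\le d\le1-\varepsilon$, let its value on the $n$-th interval be

$$
\alpha_n:=\frac{1-d}{2}\,e_j+\frac{1+d}{2}\,e_l .
$$

Then $F_n=\{j,l\}$, and the two indices are tied in (3.1). After rounding, the two entries have the same sum as before and differ by exactly $\bar\Delta$. All other entries are unchanged. Therefore

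$$
\|\phi_n\|_2^2-\|\phi_{n-1}\|_2^2=\tfrac12(1-d^2)\bar\Delta^2\ge\tfrac12\varepsilon\bar\Delta^2 .
$$

Proposition 3.4 gives $\|\phi_N\|_2^2\le M^3\bar\Delta^2/4$, so this step cannot be performed $N$ times. Hence the construction stops at some $\phi_n$ whose entries are pairwise more than $(1-\varepsilon)\bar\Delta$ apart. Its largest and smallest entries differ by more than $(1-\varepsilon)(M-1)\bar\Delta$, so one of them has the required modulus. On the remaining intervals, set $\alpha:=e_1$. ∎

## 6. Concluding Remarks

The linear bound rests on two incompatible properties of a set of modes. A set whose excess over the staircase is extremal, in the sense of the proof of Theorem 4.1, has all its entries more than $\bar\Delta$ above the remaining ones. A set that is separated in this way cannot have gained in the last rounding step, because the rule would have selected one of its members. The largest excess is therefore already present at time zero.

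By Propositions 3.4 and 5.1, the best constant in (P) for (SUR-SOS-VC) is $(M-1)/2$ for every $M\ge2$, as suggested in [7, Remark 3.7].
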